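# The Price of Internal Stability in Model Agnostic Control of Unstable Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimizing a tracking cost without a model can produce unstable pole/zero cancellations. Sznaier and Bozdag state that, for the plant $1/(z-a)$ with $a>1$, no continuous finite memory controller can track pulses as well as the cancelling controller and also be internally stabilizing. We give a piecewise linear counterexample, and prove a sharp version of the statement for controllers that are differentiable at the origin. We then remove all assumptions on the controller except causality. For the same plant, matching the cancelling controller on all references with at most $N$ jumps requires a disturbance-to-error gain of $a^N$, and this value is attained. Our main result treats strictly proper multivariable plants with no poles on the unit circle, under a regular worst case quadratic criterion, for references that vary in bursts of length about $N$. Consider any feasible performance level below the internally stabilizing linear optimum, apart from finitely many thresholds. The least closed loop gain is then, up to constant factors, an exponentially growing singular value of $A^N$, where $A$ is the state matrix of the plant.

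## I. Introduction

Direct policy optimization tunes a controller from closed loop data, and it is known to find optimal controllers in several classical problems [2], [3]. Sznaier and Bozdag [1] showed how it can fail. For the plant $1/(z-a)$, a controller that cancels the unstable pole tracks a unit pulse with $\ell^2$ error $\sqrt2$, while internally stabilizing linear time invariant (LTI) controllers cannot guarantee less than $a\sqrt2$. Theorem 1 of [1] asserts that continuous nonlinear controllers achieving $\sqrt2$ also lose internal stability.

This paper determines when such an obstruction holds and how large it is. It holds for controllers that are differentiable at the origin, but fails for continuous ones. For arbitrary controllers it becomes a tradeoff: internal stability can be kept, at a gain that grows exponentially with the length of the references. We find the order of this gain for multivariable plants satisfying assumptions (A1)–(A3) of Section IV. For example, let $G=z/((z-2)(z-3))$, and ask for a tracking error of at most $\lambda$ times the $\ell^2$ norm of the reference increments. The least gain is bounded if $\lambda>6$, of order $2^N$ if $3<\lambda<6$, and of order $3^N$ if $1<\lambda<3$.

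Apart from [1], the closest work is that of Khargonekar and Poolla [4], who showed that nonlinear time varying stabilizing controllers do not improve optimal $\ell^2$ induced performance. That result concerns unrestricted inputs and corresponds to $N=\infty$ here. Our contribution is the behavior at finite $N$, including the intermediate thresholds and the matching controllers. Dahleh and Shamma [5] used linearization to show that differentiable controllers do not improve $\ell^1$ performance. Nonsmooth controllers are known to help in other problems [6], [7]. Impossibility results based on signals that the controller cannot distinguish also appear in [8]. Our constructions limit a feedback term by the size of a reconstructed disturbance, an idea used in [9] and related to the saturation schemes of [10]. Our general lower bound starts from a classical distance formula [11].

Section II fixes the notation. Section III treats the first order plant of [1]. Section IV states and proves the main result, and Section V concludes. The Appendix contains two auxiliary proofs.

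## II. Notation and Definitions

Signals are real and vanish for $k<0$, unless they are called two-sided. We write $|x|$ for the maximum norm of a vector and $\|x\|_p$ for the $\ell^p$ norm of a sequence, with the Euclidean vector norm when $p=2$. The map $\mathrm{sat}_b$ clips each coordinate to $[-b,b]$. LTI systems are proper and real rational. The stable ones, with all poles in $|z|<1$, form $\mathcal{RH}_\infty$. A rational matrix $P$ with no poles on the unit circle acts on two-sided sequences by convolution with a summable kernel, and $P^*$ denotes its adjoint. We write $f\asymp g$ if $f/g$ lies between two positive constants for all large $N$.

Let $\Delta\doteq1-z^{-1}$. The increments of a reference $r$ are $\sigma\doteq\Delta r$, and $r$ *jumps* at time $k$ if $\sigma_k\ne0$. For a strictly proper plant $G$ at rest, the loop is

$$e=r-G(u+w),\qquad u_k=K_k(e_0,\dots,e_k),\qquad v\doteq\begin{bmatrix}e\\u\end{bmatrix}.\tag{1}$$

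A *causal controller* is any sequence of maps $K_k$. It may be discontinuous, time varying and of unbounded memory.

**Definition 1.** The *gain* of a map $x\to y$ is the least $\gamma\in[0,\infty]$ such that $\|y\|_\infty\le\gamma\|x\|_\infty$ for all bounded $x$. Gains from $w$ are computed with $r=0$. A controller is *internally stabilizing* if $(r,w)\to v$ has finite gain.

Induction on $k$ in (1) gives a fact that we use repeatedly.

**(I)** The samples $v_0,\dots,v_k$ and $(Gu)_{k+1}$ depend on $(r,w)$ only through the samples of $r-Gw$ up to time $k$.

## III. The first order example

In this section $G=1/(z-a)$ with $a>1$. A *pulse* is a reference with $r_k=r_o$ for $0\le k<n$ and $r_k=0$ otherwise. The cancelling controller $(z-a)/(z-1)$ gives $e=\sigma$, so $\|e\|_2=\sqrt2|r_o|$ on pulses.

Any controller can compute the signal

$$d_k\doteq e_k-ae_{k-1}+u_{k-1}=r_k-ar_{k-1}-w_{k-1}.\tag{2}$$

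If we write $u_k=ae_k+p_k$, then

$$e_k=d_k-p_{k-1}.\tag{3}$$

Thus every causal map $d\to p$ with finite gain defines an internally stabilizing controller. We use two such maps.

The first is the LTI controller of [1], which corresponds to $p=\frac{(a-1)z}{az-1}d$ and $e=\frac{z-1}{z-1/a}d$. Its gain from $w$ to $e$ is $2$. When $w=0$ it gives $e=a\frac{z-a}{az-1}\sigma$, so $\|e\|_2=a\|\sigma\|_2$.

The second is

$$p_k=\mathrm{sat}_{b_k}\big(ap_{k-1}-(a-1)d_k\big),\tag{4}$$

where $b_k\ge0$ is a causal function of $d$. If $w=0$ and $p_{k-1}=(1-a)r_{k-1}$, the argument of the saturation equals $(1-a)r_k$. By induction and (3),

$$w=0\ \text{ and }\ (a-1)|r_k|\le b_k\ \text{ for all }k\quad\Longrightarrow\quad e=\sigma.\tag{5}$$

### A. Finite memory controllers and single pulses

Theorem 1 of [1] concerns controllers

$$u_k=f(u_{k-1},\dots,u_{k-m},e_k,\dots,e_{k-m})\tag{6}$$

with $f$ continuous. It asserts that if $r\to v$ has finite gain and $\|e\|_2=\sqrt2|r_o|$ for every pulse, then the controller is not internally stabilizing.

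**Theorem 1.**

(a) For every $a>1$ there is an internally stabilizing controller (6), with $m=1$ and $f$ continuous and piecewise linear, such that $\|e\|_2=\sqrt2|r_o|$ for every pulse when $w=0$. Its gain from $w$ to $e$ is at most $\max\{2,a\}$.

(b) If $f$ is differentiable at the origin and $w\to e$ has finite gain, then the pulse responses satisfy

$$\sup_{n\ge1}\ \liminf_{r_o\to0}\frac{\|e\|_2}{|r_o|}\ \ge\ a\sqrt2.\tag{7}$$

This constant is attained.

*Proof.* (a) Let $\kappa=\max\{1,a-1\}$ and take $b_k=\kappa|d_k|$ in (4). By (3), the controller is

$$u_k=ae_k+\mathrm{sat}_{\kappa|d_k|}(d_k-ae_k),\qquad d_k=e_k-ae_{k-1}+u_{k-1},\tag{8}$$

which has the required form. For all inputs $|p_k|\le\kappa|d_k|$, so $\|e\|_\infty\le(1+\kappa)\|d\|_\infty$. Together with (2), this proves internal stability and the gain bound.

For a pulse we have $d_0=r_o$, $d_k=(1-a)r_o$ for $1\le k<n$, and $r_k=0$ for $k\ge n$. Hence (5) applies and $e=\sigma$.

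(b) The zero input gives $e=0$, so $f(0)=0$. By the chain rule, on each finite horizon the closed loop map is differentiable at zero. Its derivative is the closed loop map of the LTI controller defined by $Df(0)$. Let $S$ be the sensitivity of this linear loop.

The gain bound passes to the derivative on every horizon, so the linear map $w\to e$, which is $-S/(z-a)$, is stable. Therefore $S$ is stable and $S(a)=0$. Also $S(\infty)=1$. The step response $h$ of $S$ thus satisfies $h_0=1$ and $\sum_{k\ge0}h_ka^{-k}=0$. The Cauchy–Schwarz inequality gives $\sum_{k\ge1}h_k^2\ge a^2-1$, that is, $\|h\|_2\ge a$.

Suppose the left side of (7) is a finite number $J$. Differentiating on a finite horizon and then letting the horizon grow gives $\sum_k(h_k-h_{k-n})^2\le J^2$ for every $n$. The terms with $k<n$ show that $h\in\ell^2$. The sum therefore tends to $2\|h\|_2^2$ as $n\to\infty$, and $J\ge a\sqrt2$. The LTI controller above attains equality. ∎

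**Remark 1.** Part (a) contradicts Theorem 1 of [1] as stated, and (8) can be written as a ReLU network without biases. The gap in [1] is the passage from smooth to continuous $f$, since uniform approximation by a polynomial gives no control of derivatives at the origin. The counterexample also works if the controller stores $u_{k-1}+w_{k-1}$ in place of $u_{k-1}$. In that case $d_k=r_k-ar_{k-1}$ and $e_k=d_k-p_{k-1}-w_{k-1}$.

### B. Arbitrary causal controllers

By Theorem 1, an obstruction valid for all controllers must use more than single pulses. It is enough to allow more jumps.

**Theorem 2.** Let $N\ge1$, $1\le\lambda<a$ and $\theta\doteq(a-\lambda)/(a-1)$. Consider the requirement

$$\|e\|_2\le\lambda\|\Delta r\|_2\quad\text{whenever $w=0$ and $r$ has at most $N$ jumps.}\tag{9}$$

(a) For any causal controller satisfying (9) and any $\varepsilon>0$, the response $\bar e$ to $r=0$, $w\equiv-\varepsilon$ satisfies $\bar e_N\ge\frac\theta2a^{N-1}\varepsilon$. If $\lambda=1$, then $\bar e_{N+1}=a^N\varepsilon$.

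(b) Some internally stabilizing controller satisfies (9) and has gain from $w$ to $e$ at most $\theta a^N+2(1-\theta)$.

In particular, for $\lambda=1$ the least gain from $w$ to $e$ is exactly $a^N$.

*Proof.* (a) By (I), $\bar e$ is also the disturbance-free response to the reference $\bar r=-Gw$. This reference has $\bar r_0=0$ and increments $\varepsilon a^{k-1}$ for $k\ge1$.

Let $r$ agree with $\bar r$ before time $N$, jump by $-\tau$ at time $N$, and then stay constant. By (I), its error at time $N$ is $\bar e_N-\varepsilon a^{N-1}-\tau$. Hence (9) gives

$$\varepsilon a^{N-1}+\tau-\bar e_N\le\lambda\sqrt{V+\tau^2},\qquad V\doteq\varepsilon^2\frac{a^{2(N-1)}-1}{a^2-1}.$$

Since $\inf_\tau(\lambda\sqrt{V+\tau^2}-\tau)=\sqrt{(\lambda^2-1)V}$ and $1-\sqrt x\ge(1-x)/2$ for $x\ge 0$, we obtain

$$\frac{\bar e_N}{\varepsilon a^{N-1}}\ge1-\sqrt{\frac{\lambda^2-1}{a^2-1}}\ge\frac{a^2-\lambda^2}{2(a^2-1)}\ge\frac\theta2.$$

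Now let $\lambda=1$ and $k\le N$. Follow $\bar r$ before time $k$, jump by $\tau$ at time $k$, and then stay constant. By (I), $e_k=\tau+m_k$ with $m_k$ independent of $\tau$. By (9), $(\tau+m_k)^2-\tau^2$ is bounded above over $\tau\in\mathbb R$, so $m_k=0$.

Consequently, the reference that follows $\bar r$ through time $N$ and then stays constant has $e_k=\sigma_k$ for $k\le N$. These samples exhaust the bound (9), so $e_{N+1}=0$. At time $N+1$, $\bar r$ exceeds this reference by $\varepsilon a^N$. Thus $\bar e_{N+1}=\varepsilon a^N$.

(b) Take $b_k=(a^N-1)\max_{i\le k}|d_i|$ in (4). By (3), the gain from $w$ to $e$ is at most $a^N$. If $w=0$, then at each jump $|r_k|\le a|r_{k-1}|+|d_k|$. With at most $N$ jumps, this gives

$$|r_k|\le(1+a+\dots+a^{N-1})\max_{i\le k}|d_i|,$$

so (5) yields $e=\sigma$.

Finally, combine this map $d\to p$ with the LTI one, using weights $\theta$ and $1-\theta$. By (3) the errors combine with the same weights. Since $\theta+(1-\theta)a=\lambda$, both claims follow. ∎

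Thus a causal controller that satisfies (9) for every $N$, with a fixed $\lambda<a$, has an exponentially growing error under arbitrarily small constant disturbances. At $\lambda=a$, the LTI controller satisfies (9) for every $N$ with gain $2$ from $w$ to $e$.

## IV. General unstable plants

### A. Problem statement and main result

Let $G=C(zI-A)^{-1}B$ be a minimal realization of order $\nu$, with any number of inputs and outputs. Performance is measured by $Wv$, where $W\in\mathcal{RH}_\infty$ may weight both the error and the control. For an LTI controller $K$ we have $v=\Phi_K(r-Gw)$, where

$$\Phi_K\doteq\begin{bmatrix}I\\K\end{bmatrix}(I+GK)^{-1}.$$

We call $K$ *input/output stabilizing* if $\Phi_K\in\mathcal{RH}_\infty$. Its cost is then $J(K)\doteq\|W\Phi_K/\Delta\|_{\mathcal H_\infty}$, which is infinite if there is a pole at $z=1$. We assume:

- **(A1)** $A$ has no eigenvalue on the unit circle and at least one outside it.
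- **(A2)** $W\begin{bmatrix}-G\\I\end{bmatrix}$ has full column rank on the unit circle.
- **(A3)** Some internally stabilizing LTI controller $K_0$ has $J(K_0)<\infty$.

**Definition 2.** $\mathcal R_N$ is the set of references with finitely many jumps such that every $N+\nu$ consecutive times include $\nu$ consecutive times without a jump. A causal controller *achieves level $\lambda$ on $\mathcal R_N$* if

$$\|Wv\|_2\le\lambda\|\Delta r\|_2\quad\text{whenever }w=0\text{ and }r\in\mathcal R_N.\tag{10}$$

$\Gamma_N(\lambda)$ is the infimum of the gain of $(r,w)\to v$ over all such controllers, with $\inf\emptyset=\infty$.

Let $X_u$ be the unstable spectral subspace of $A$, let $P_u$ be the spectral projection onto it, and let $A_u\doteq A|_{X_u}$. The following lemma, proved in the Appendix, sorts the directions of $X_u$ by their growth.

**Lemma 1.** For $N\ge1$ there are real operators on $X_u$ such that

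$$A_u^N=Y_ND_NZ_N,\qquad Y_N=I+O(1/N),\qquad\sup_N\big(\|Z_N\|+\|Z_N^{-1}\|\big)<\infty.$$

In a fixed complex basis, $A_u$ is block diagonal with one upper triangular block for each Jordan block, and $D_N$ is diagonal. On a block of size $\kappa$ with eigenvalue $p$, the successive entries of $D_N$ are $|p|^NN^{\kappa-1-2i}$, $i=0,\dots,\kappa-1$. Real blocks have real bases, and conjugate blocks have conjugate bases.

Let $g_1(N),\dots,g_s(N)$ be the distinct diagonal entries of $D_N$, viewed as functions of $N$ and listed in increasing order of growth. Put $g_0\equiv1$. By Lemma 1, $g_1,\dots,g_s$ are the orders of the unbounded singular values of $A^N$.

Let $E_j$ be the real subspace corresponding to the basis vectors whose entry grows faster than $g_j$. These vectors form an initial segment of each block, so $E_j$ is $A$-invariant, and

$$X_u=E_0\supset E_1\supset\dots\supset E_s=\{0\}.$$

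If $A_u$ is diagonalizable, then $g_j=\rho_j^N$, where $\rho_1<\dots<\rho_s$ are the moduli of the unstable poles. In that case $E_j$ is spanned by the modes of modulus greater than $\rho_j$.

**Definition 3.** An input/output stabilizing LTI controller *rejects* a subspace $E$ if $\Phi_KC(zI-A)^{-1}\xi$ is stable for all $\xi\in E$. That is, the response to initial plant states in $E$ decays. Set

$$\mu_j\doteq\inf\{J(K):K\text{ rejects }E_j\},\qquad\mu_0\ge\mu_1\ge\dots\ge\mu_s.$$

Thus $\mu_j$ is the best LTI cost when the slower unstable modes may be cancelled. The value $\mu_s$ is the input/output optimum. As shown in Section IV-B, $\mu_0$ is the optimum over internally stabilizing LTI controllers.

**Theorem 3.** Assume (A1)–(A3), and let $\lambda>0$ and $0\le j\le s$. There are positive constants $c_1,c_2,N_0$, depending only on the plant, $W$ and $\lambda$, such that the following hold for $N\ge N_0$.

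(a) Let $\lambda<\mu_j$. If $j<s$, every internally stabilizing causal controller that achieves level $\lambda$ on $\mathcal R_N$ has gain from $w$ to $v$ at least $c_1g_{j+1}(N)$. If $j=s$, there is no such controller.

(b) Let $\lambda>\mu_j$. Some finite dimensional, time invariant, continuous piecewise linear controller achieves level $\lambda$ on $\mathcal R_N$ and has gain from $(r,w)$ to $v$ at most $c_2g_j(N)$.

Consequently, for $1\le j\le s$,

$$\mu_j<\lambda<\mu_{j-1}\quad\Longrightarrow\quad\Gamma_N(\lambda)\asymp g_j(N).$$

The proof occupies the next three subsections. There, $c$ denotes constants that do not depend on $N$ or on the causal controller under test.

### B. Parameterization of all causal controllers

We use the Youla parameterization [12] with a nonlinear parameter. Choose $L$ such that $(A+LC)^\nu=0$, and let $M\doteq I+C(zI-A-LC)^{-1}L$. Then

$$MC(zI-A)^{-1}=C(zI-A-LC)^{-1},\tag{11}$$

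and $M$, $MG$ are left coprime in $\mathcal{RH}_\infty$. Take a right coprime factorization $G=G_nG_d^{-1}$, put $\Psi\doteq\begin{bmatrix}-G_n\\G_d\end{bmatrix}$, and let $\Lambda\in\mathcal{RH}_\infty$ satisfy $\Lambda\Psi=I$.

Write $\Phi_0\doteq\Phi_{K_0}$ and $H\doteq\Phi_0M^{-1}$. Since $HM$ and $HMG$ are stable, coprimeness gives $H\in\mathcal{RH}_\infty$. By (11), $K_0$ rejects $X_u$, and the same argument applies to every internally stabilizing LTI controller. Conversely, if $K$ rejects $X_u$, then $\Phi_KG$ is stable. This justifies the description of $\mu_0$ above.

The analogue of (2) is

$$d\doteq Me+(MG)u=Mr-(MG)w.\tag{12}$$

For any causal controller, $[I\ \ G]v=r-Gw=[I\ \ G]Hd$. Therefore

$$v=Hd+\Psi q,\qquad q=\Lambda(v-Hd).\tag{13}$$

Conversely, any causal map $d\to q$ defines a controller: compute $d$ from $e$ and $u$ by (12), and compute $u$ from the lower block of (13). This is well posed because $MG$ is strictly proper. The upper block of (13) then follows from $e=M^{-1}d-Gu$.

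When $w=0$,

$$Wv=P_1\sigma+P_2q,\qquad P_1\doteq W\Phi_0/\Delta,\quad P_2\doteq W\Psi.\tag{14}$$

Both $P_1$ and $P_2$ are stable. By (A1), $G_d$ is invertible on the unit circle, so by (A2) $P_2$ has full column rank there.

### C. The lower bound

We need a form of the distance formula of $\mathcal H_\infty$ theory [11]. The Appendix derives it from Nehari's theorem.

**Lemma 2.** Let $P_1,P_2,P_3\in\mathcal{RH}_\infty$. Suppose that on the unit circle $P_2$ has full column rank and $P_3$ is square and invertible. Let

$$0<\lambda<\inf_{Q\in\mathcal{RH}_\infty}\|P_1+P_2QP_3\|_{\mathcal H_\infty}.$$

Then there are a finitely supported signal $h$ and a two-sided $y\in\ell^1$ with $\|y\|_2=1$ such that the two-sided sequence $\sigma^\star\doteq P_3^{-1}h$ satisfies

$$\langle y,P_1\sigma^\star\rangle>\lambda\|\sigma^\star\|_2,\qquad\text{and}\qquad(P_2^*y)_k=0\ \text{ for }k\ge0.$$

The plan is to imitate the past of $\sigma^\star$ by a very small disturbance. A controller with moderate gain reacts weakly to that disturbance, and so it reacts too late to the corresponding reference.

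*Proof of Theorem 3(a).*

*Step 1: a worst case signal.* Let $A_E$ and $C_E$ be the restrictions of $A$ and $C$ to $E_j$. This pair is observable, so we can choose $L_E$ with $A_E+L_EC_E$ stable. Put

$$P_3\doteq I+C_E(zI-A_E-L_EC_E)^{-1}L_E,$$

with $P_3=I$ if $j=s$. Then $P_3^{-1}=I-C_E(zI-A_E)^{-1}L_E$. As in (11), $P_3C(zI-A)^{-1}\xi$ is stable for $\xi\in E_j$.

For $Q\in\mathcal{RH}_\infty$, the choice $q=QP_3\Delta M^{-1}d$ defines an LTI controller with $\Phi_K=\Phi_0+\Psi QP_3\Delta$. This controller rejects $E_j$, so

$$\|P_1+P_2QP_3\|_{\mathcal H_\infty}=J(K)\ge\mu_j>\lambda.$$

Lemma 2 now provides $h$, $y$ and $\sigma^\star$. Set

$$\alpha\doteq\langle y,P_1\sigma^\star\rangle-\lambda\|\sigma^\star\|_2>0.$$

All eigenvalues of $A_E$ lie outside the unit circle, so

$$\sigma^\star_k=h_k+\sum_{i\ge k}C_EA_E^{k-i-1}L_Eh_i.$$

Hence there are $k_0\ge1$ and $\xi\in E_j$ such that $\sigma^\star_k=0$ for $k\ge k_0$ and $\sigma^\star_k=CA_u^k\xi$ for $k<0$.

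*Step 2: a small disturbance.* Let $t\doteq N-\nu-k_0$, with $N$ large enough that $t>\nu$. Let $\eta\doteq-(I-A_u^{-1})^{-1}\xi\in E_j$. By controllability, some input $w$ supported on $[0,\nu-1]$ steers the open loop plant from rest to the state

$$A_u^{\nu-t}Y_t\eta=A_u^\nu Z_t^{-1}D_t^{-1}\eta$$

at time $\nu$, with $\|w\|_\infty$ at most a constant times the norm of that state. If $j<s$, then $\eta\in E_j$ and $g_{j+1}(t)\asymp g_{j+1}(N)$ give

$$\|w\|_\infty\le c/g_{j+1}(N).\tag{15}$$

If $j=s$, then $w=0$. In both cases $(Gw)_k=CA_u^{k-t}Y_t\eta$ for $k\ge\nu$.

*Step 3: a reference.* Put $\tilde\sigma_k\doteq\sigma^\star_{k-t}$ and $\tilde y_k\doteq y_{k-t}$. Let $r$ have the increments

$$\sigma_k=-(\Delta Gw)_k\quad(k<t),\qquad\sigma_k=\tilde\sigma_k\quad(k\ge t).$$

All its jumps lie in $[1,N-\nu-1]$, so $r\in\mathcal R_N$. For $\nu<k<t$,

$$\sigma_k-\tilde\sigma_k=-CA_u^{k-t}(I-A_u^{-1})(Y_t-I)\eta,$$

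and these samples have $\ell^2$ norm $O(1/t)$. On $k\le\nu$, the norm of $\sigma$ is at most $c\|w\|_\infty$, and that of $\tilde\sigma$ is exponentially small in $t$. Hence $\|\sigma-\tilde\sigma\|_2\to0$ as $N\to\infty$. None of these signals depends on the controller.

*Step 4: comparison.* Take an internally stabilizing controller satisfying (10), and let $\gamma$ be its gain from $w$ to $v$. Let $v$ and $q$ be its signals under the input $(r,0)$. They are bounded because $r$ is.

We have $r=-Gw$ before time $t$. By (I), the signals $v,d,q$ agree before time $t$ with those produced by the input $(0,w)$. Equations (12) and (13) therefore give

$$|q_k|\le c(1+\gamma)\|w\|_\infty\qquad(k<t).$$

By (10) and (14),

$$\lambda\|\sigma\|_2\ge\|Wv\|_2\ge\langle\tilde y,P_1\sigma\rangle+\langle P_2^*\tilde y,q\rangle.$$

Moving $P_2$ across the pairing is justified because $\tilde y$ and the kernel of $P_2$ are summable and $q$ is bounded. Since $P_2^*\tilde y$ vanishes for $k\ge t$, it follows that

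$$\alpha\le(\lambda+\|P_1\|_{\mathcal H_\infty})\|\sigma-\tilde\sigma\|_2+c\,\|P_2^*y\|_1(1+\gamma)\|w\|_\infty.$$

For large $N$ the first term is at most $\alpha/2$. If $j=s$, this contradicts $w=0$. Otherwise (15) gives $1+\gamma\ge c\,g_{j+1}(N)$ with $c>0$, and the claim follows because $g_{j+1}(N)\to\infty$. ∎

### D. A controller that attains the bound

*Proof of Theorem 3(b).*

*Step 1: a linear controller to imitate.* Fix an LTI controller $K$ that rejects $E_j$ and has $J(K)<\lambda$. By (13),

$$\Phi_K-\Phi_0=\Psi\Delta F,\qquad F\doteq\Lambda(\Phi_K-\Phi_0)/\Delta.$$

The only possible unstable pole of $F$ is $z=1$. But $P_2F=W\Phi_K/\Delta-P_1$ is stable and $P_2(1)$ has full column rank. Hence $F\in\mathcal{RH}_\infty$ and $J(K)=\|P_1+P_2F\|_{\mathcal H_\infty}$.

Write $F=\sum_{i\ge0}f_iz^{-i}$, and define $\Pi\doteq\sum_{i\ge0}f_iCA_u^{-i}$ on $X_u$. We claim that

$$FC(zI-A)^{-1}=F_0+\Pi P_u(zI-A)^{-1},\qquad F_0\in\mathcal{RH}_\infty.\tag{16}$$

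On the stable subspace of $A$ this is immediate. On $X_u$ it follows from

$$(z^{-i}I-A_u^{-i})(zI-A_u)^{-1}=-\sum_{l=1}^iz^{-l}A_u^{l-i-1},$$

which shows that $F_0$ has a causal summable kernel.

Both $K$ and $K_0$ reject $E_j$, so $\Delta FC(zI-A)^{-1}\xi$ is stable for $\xi\in E_j$. By (16), $\Pi(zI-A_u)^{-1}\xi$ then has no poles in $|z|>1$. It has no other poles and is strictly proper, so it is zero. Thus $\Pi$ vanishes on $E_j$, and Lemma 1 gives

$$\|\Pi D_NZ_N\|\le c\,g_j(N).\tag{17}$$

*Step 2: the controller.* Fix real coordinates on $X_u$. Let $\delta\doteq\Delta d$ and $\beta\doteq\sum_{i\ge1}\|A_u^{-i}P_uL\|$, where the matrix norm is induced by $|\cdot|$. Define the map $d\to q$ by $\omega_0=0$ and

$$\begin{aligned}\omega_{k+1}&=\mathrm{sat}_{b_k}\big(A_u\omega_k-A_u^{-N}P_uL\delta_k\big),\qquad b_k=\beta\max_{k-N<i\le k}|\delta_i|,\\ q&=(F-F_0L)\delta+\Pi D_NZ_N\,\omega.\end{aligned}\tag{18}$$

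The resulting controller is finite dimensional, time invariant, continuous and piecewise linear. For all inputs, $\|\omega\|_\infty\le\beta\|\delta\|_\infty$. By (12), (13) and (17), the gain of $(r,w)\to v$ is at most $c\,g_j(N)$. The other controller states belong to stable filters and delay lines, so they also stay bounded.

*Step 3: performance.* Let $w=0$ and $r\in\mathcal R_N$. Define $x$ by

$$x_{k+1}=(A+LC)x_k-L\sigma_k,\qquad x_0=0.$$

Then $\|x\|_2\le c\|\sigma\|_2$ and $\delta=M\sigma=\sigma-Cx$. Hence $x_{k+1}=Ax_k-L\delta_k$, and (16) gives

$$F\sigma=F\delta+FCx=(F-F_0L)\delta+\Pi P_ux.\tag{19}$$

Since $(A+LC)^\nu=0$, the state $x$ vanishes after any $\nu$ consecutive times without a jump. By Definition 2, for each $k$ there is therefore a time $t\in[k+1-N,k+1]$ with $x_t=0$. Thus

$$|A_u^{-N}P_ux_{k+1}|=\Big|\sum_{i=t}^kA_u^{k-i-N}P_uL\delta_i\Big|\le b_k.$$

By induction, the saturation in (18) never changes its argument, and $\omega=A_u^{-N}P_ux$. Now $D_NZ_NA_u^{-N}=Y_N^{-1}$, so (18) and (19) give

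$$q-F\sigma=\Pi(Y_N^{-1}-I)P_ux.$$

The right side has $\ell^2$ norm at most $(c/N)\|\sigma\|_2$ for large $N$. By (14),

$$\|Wv\|_2\le(J(K)+c/N)\|\sigma\|_2\le\lambda\|\sigma\|_2$$

once $N$ is large enough. ∎

### E. Minimum phase plants

For a class that includes the plant of [1], the thresholds are products of pole moduli.

**Corollary 1.** Let $G$ be a scalar plant of relative degree one that satisfies (A1) and has all its finite zeros in $|z|<1$. Let $Wv=e$. List the unstable poles with multiplicity so that $|p_1|\ge\dots\ge|p_l|>1$. If $1\le i\le l$ and

$$|p_1\cdots p_{i-1}|<\lambda<|p_1\cdots p_i|,$$

where the empty product is $1$, then $\Gamma_N(\lambda)$ has the order of the $i$-th largest singular value of $A^N$. Moreover, for large $N$, $\Gamma_N(\lambda)$ is bounded if $\lambda>|p_1\cdots p_l|$ and infinite if $0<\lambda<1$.

*Proof.* Assumption (A2) holds because $G$ has no zeros on the unit circle. The input/output stabilizing controllers of finite cost correspond exactly to the sensitivities $S=\Delta T$ with $T\in\mathcal{RH}_\infty$ and $T(\infty)=1$. The entries of $\Phi_K$ are $S$ and $(1-S)/G$, and $J(K)=\|T\|_{\mathcal H_\infty}$.

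Let $\chi_j$ be the characteristic polynomial of $A|_{E_j}$, of degree $l_j$. By observability, the functions $C(zI-A)^{-1}\xi$ with $\xi\in E_j$ are exactly the fractions $\pi/\chi_j$ with $\deg\pi<l_j$. Since $1/G$ vanishes at the roots of $\chi_j$, counted with multiplicity, $K$ rejects $E_j$ if and only if $T$ vanishes there too.

Equivalently, $T$ is divisible by the inner function $\mathcal B_j=\prod\frac{z-p}{\bar pz-1}$, where $p$ runs over these roots. The maximum principle gives $\|T\|_{\mathcal H_\infty}\ge1/|\mathcal B_j(\infty)|$, with equality for $T=\mathcal B_j/\mathcal B_j(\infty)$. Hence $\mu_j=|p_1\cdots p_{l_j}|$, and the case $j=0$ verifies (A3).

Choose $j$ with $l_j<i\le l_{j-1}$. Then $\mu_j<\lambda<\mu_{j-1}$, and by Lemma 1 the $i$-th singular value of $A^N$ has order $g_j(N)$. All claims now follow from Theorem 3. ∎

This gives the example in the Introduction. Repeated poles produce polynomial factors. For $G=z/(z-a)^2$ with $a>1$, we get $\Gamma_N(\lambda)\asymp a^N/N$ if $a<\lambda<a^2$, and $\Gamma_N(\lambda)\asymp Na^N$ if $1<\lambda<a$.

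## V. Conclusions

For the plant of [1], tracking pulses as well as the cancelling controller excludes internal stability when the finite memory law is differentiable at the origin. It does not do so for ReLU networks. Under (A1)–(A3), the obstruction that remains for all causal controllers is quantitative: beating the internally stabilizing LTI optimum by a fixed margin on $\mathcal R_N$ forces a disturbance gain exponential in $N$. Between the thresholds $\mu_j$, the least gain has the order of a singular value of $A^N$.

The lower bounds apply however the controller was learned, whereas the matching controllers use the plant model. Theorem 3 does not determine the order at the thresholds themselves, and it does not cover poles on the unit circle or average case costs.

## Appendix

### A. Proof of Lemma 1

Consider a Jordan block of size $\kappa$ with eigenvalue $p$. For a $2\times2$ matrix $X$, let $\mathcal S(X)$ be its $(\kappa-1)$-th symmetric power in the basis $\mathbf e_1^{\kappa-1-i}\mathbf e_2^i$, $i=0,\dots,\kappa-1$. The map $\mathcal S$ is multiplicative and polynomial in the entries of $X$.

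The matrix $\mathcal S\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ is upper triangular, with unit diagonal and nonzero superdiagonal entries. It therefore has a single Jordan block, and in a suitable basis the given block equals $p\,\mathcal S\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$. Apply $\mathcal S$ to the identity

$$\begin{pmatrix}1&N\\0&1\end{pmatrix}=\begin{pmatrix}1&0\\1/N&1\end{pmatrix}\begin{pmatrix}N&0\\0&1/N\end{pmatrix}\begin{pmatrix}0&1\\-1&0\end{pmatrix}\begin{pmatrix}1&0\\1/N&1\end{pmatrix}.$$

This gives the factorization on the block, with

$$Y_N=\mathcal S\left(\begin{smallmatrix}1&0\\1/N&1\end{smallmatrix}\right),\quad D_N=|p|^N\mathrm{diag}(N^{\kappa-1-2i}),\quad Z_N=(p/|p|)^N\mathcal S\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)Y_N.$$

Choose real bases for real blocks and conjugate bases for conjugate blocks. The direct sums then commute with conjugation, so they are real. ∎

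### B. Background material and proof of Lemma 2

Let $\mathcal P_+$ and $\mathcal P_-$ be the projections of two-sided sequences onto $k\ge0$ and $k<0$. We use two standard facts about real rational matrices with no poles on the unit circle [12].

*Spectral factorization.* If $\Omega$ is Hermitian positive definite on the circle, then $\Omega=\Theta^*\Theta$ for some $\Theta$ with $\Theta,\Theta^{-1}\in\mathcal{RH}_\infty$.

*Nehari's theorem.* The minimum over $X\in\mathcal{RH}_\infty$ of $\sup_{|z|=1}\|R(z)+X(z)\|$, in the spectral norm, is attained. It equals the norm of the operator $h\mapsto\mathcal P_-Rh$ on $\ell^2$ signals supported in $k\ge0$.

*Proof of Lemma 2.* Factor $P_2^*P_2=P_o^*P_o$ with $P_o,P_o^{-1}\in\mathcal{RH}_\infty$. Put $U=P_2P_o^{-1}$, so that $U^*U=I$. Let

$$R=P_1P_3^{-1},\qquad R_1=U^*R,\qquad R_2=(I-UU^*)R.$$

For a finitely supported signal $h$, define $y_h\doteq(I-U\mathcal P_+U^*)Rh$. This sequence is summable and is an orthogonal projection of $Rh$, with

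$$\langle y_h,Rh\rangle=\|y_h\|_2^2=\|\mathcal P_-R_1h\|_2^2+\|R_2h\|_2^2.$$

Also, $P_2^*y_h=P_o^*\mathcal P_-R_1h$ vanishes for $k\ge0$. It therefore suffices to find $h$ with $\|y_h\|_2>\lambda\|P_3^{-1}h\|_2$ and to take $y=y_h/\|y_h\|_2$.

Suppose there is no such $h$. By density, every $\ell^2$ signal $h$ supported in $k\ge0$ satisfies

$$\|\mathcal P_-R_1h\|_2^2+\|R_2h\|_2^2\le\lambda^2\|P_3^{-1}h\|_2^2.\tag{20}$$

Dropping the first term and using shift invariance gives $R_2^*R_2\preceq\lambda^2(P_3^{-1})^*P_3^{-1}$ on the circle. Choose $\lambda'$ strictly between $\lambda$ and the infimum in the lemma, and take a spectral factorization

$$\lambda'^2(P_3^{-1})^*P_3^{-1}-R_2^*R_2=\Theta^*\Theta.$$

By (20), $\|\mathcal P_-R_1h\|_2\le\|\Theta h\|_2$. Nehari's theorem gives $X\in\mathcal{RH}_\infty$ such that $R_1\Theta^{-1}+X$ has norm at most $1$ on the circle. With $Q=P_o^{-1}X\Theta\in\mathcal{RH}_\infty$,

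$$(R+P_2Q)^*(R+P_2Q)=(R_1+X\Theta)^*(R_1+X\Theta)+R_2^*R_2\preceq\lambda'^2(P_3^{-1})^*P_3^{-1}.$$

Thus $\|P_1+P_2QP_3\|_{\mathcal H_\infty}\le\lambda'$, which contradicts the choice of $\lambda'$. ∎
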